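\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title[]{A Termwise Proof of the Rate of\\ Weighted Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted randomized Kaczmarz method solves $Ax=b$ by projecting onto one equation at a time, drawn with probability proportional to the $p$-th power of its absolute residual. Steinerberger proved a convergence rate for this method and showed that it is never worse than the rate of Strohmer \& Vershynin. This comparison has been obtained from two applications of H\"older's inequality and, more recently, from Chebyshev's sum inequality. We show that neither is needed: on a sphere of the right radius, one only has to add up $t^p(t^2-1)\geq t^2-1$ over the rows. The same line determines the cases of equality.
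\end{abstract}

\maketitle

\section{Introduction}
Suppose that $A\in\mathbb{R}^{m\times n}$ has rank $n$ and that we wish to recover $x\in\mathbb{R}^n$ from
$$Ax=b.$$
We assume throughout that the rows $a_1,\dots,a_m$ of $A$ are unit vectors. A step of the Kaczmarz method \cite{kac} selects an index $i$ and moves the current guess to the nearest point satisfying the $i$-th equation,
$$x_{k+1}=x_k+\left(b_i-\langle a_i,x_k\rangle\right)a_i.$$
For independent and uniformly distributed indices, Strohmer \& Vershynin \cite{strohmer} obtained
$$\mathbb{E}\|x_k-x\|_2^2\leq\left(1-\frac{1}{\kappa^2}\right)^k\|x_0-x\|_2^2,
\qquad \kappa=\|A\|_F\,\|A^{-1}\|=\frac{\sqrt m}{\sigma_n}.$$
Here $A^{-1}$ is the inverse of $A$ on its image and $\sigma_n>0$ is the smallest singular value. Thus $\|Az\|_2\geq\sigma_n\|z\|_2$ for all $z$, and the vectors $z \neq 0$ giving equality are the (right) singular vectors for $\sigma_n$.

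Steinerberger \cite{stein} showed that favoring equations with a large residual gives a rate that is at least as good. This note gives a simpler proof of his theorem.

\section{Results}
\subsection{The Algorithm.} Fix $0<p<\infty$ and $x_0\in\mathbb{R}^n$. Given $x_k$, the method of \cite{stein} forms the residual $r=Ax_k-b$ and performs the step above with an index drawn according to
$$\mathbb{P}(\mbox{index } i \mid x_k)=\frac{|r_i|^p}{\|r\|_{\ell^p}^p}.$$
If $r=0$, then $x_k=x$ and we put $x_{k+1}=x_k$. The rate is governed by
$$J_p(z)=\frac{\|Az\|_{\ell^{p+2}}^{p+2}}{\|Az\|_{\ell^p}^p\,\|z\|_2^2},\qquad z\neq0.$$
This function is invariant under scaling. Since $A$ is injective, it is also positive and continuous.

\subsection{The Result.} We prove the following statement.

\begin{thm}[Steinerberger \cite{stein}]
For all $0<p<\infty$ and $k\geq0$,
$$\mathbb{E}\|x_k-x\|_2^2\leq\Big(1-\inf_{z\neq0}J_p(z)\Big)^k\|x_0-x\|_2^2.$$
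Moreover,
$$\inf_{z\neq0}J_p(z)\geq\frac{1}{\kappa^2}=\frac{1}{\|A\|_F^2\,\|A^{-1}\|^2},$$
and the two sides agree exactly when there is a singular vector $v$ for $\sigma_n$ such that the entries of $Av$ are constant in absolute value.
\end{thm}

In \cite{stein}, the condition for equality is that $Av$ be a constant vector. This has to be understood up to signs and, when $\sigma_n$ is repeated, for a suitable choice of $v$. The examples in \S3 show that both qualifications are necessary.

Our proof rests on the fact that, for $t\geq0$ and $p>0$,
\begin{equation}\label{key}
t^p\,(t^2-1)\geq t^2-1,\qquad\mbox{strictly unless } t=1.
\end{equation}
Indeed, for $t>1$ a positive number is multiplied by more than $1$, and for $t<1$ a negative number is multiplied by less than $1$. The number $1$ becomes the relevant threshold once the error is scaled to have length $\kappa$. The rate $1/\kappa^2$ then asks for an expected decrease of $1$ in the squared error. Row $i$ achieves a decrease of $r_i^2$, and the weight $|r_i|^p$ enlarges each surplus over this target and shrinks each deficit.

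\subsection{Dependence on $p$.} Steinerberger \cite{stein} also observed that the bound improves as $p$ grows, and Zhang, Yuan, Wang \& Zhang \cite[Lemma 4]{zhang} supplied a detailed proof. This is not needed for the Theorem, but it follows from \eqref{key} in the same way.

\begin{corollary}
If $0<p<q<\infty$, then $J_p(z)\leq J_q(z)$ for all $z\neq0$.
\end{corollary}

\subsection{Related Results.} The first part of the Theorem is the usual Pythagorean computation from \cite{stein, strohmer}, which we only condense. The work lies in the second part. Both earlier arguments known to us that cover all $p$ pass through
\begin{equation}\label{old}
\frac{\|r\|_{\ell^{p+2}}^{p+2}}{\|r\|_{\ell^p}^p}\geq\frac{\|r\|_2^2}{m},\qquad 0\neq r\in\mathbb{R}^m.
\end{equation}
Steinerberger \cite[\S4.2]{stein} derives \eqref{old} by comparing both the $\ell^p$ and the $\ell^2$ norm with the $\ell^{p+2}$ norm, using H\"older's inequality twice. The closest earlier argument, and the simplest we know, is that of Coleman \cite[Theorem 3]{coleman}, given for the analogous Jacobi method. He turns the $r_i^2$ into a probability vector, notes that this vector and its $(p/2)$-th power are similarly ordered, and invokes Chebyshev's sum inequality \cite[Theorem 43]{hlp} to obtain \eqref{old}. To find the cases of equality along either route, one also needs those of the classical inequality being invoked. Sampling with $p=2$ had been analyzed earlier by Gower, Molitor, Moorman \& Needell \cite{gower}, and Jiang, Wu \& Jiang \cite{jiang} motivate power weights by the rearrangement inequality.

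The proof below skips \eqref{old} and treats each row by itself. It uses only \eqref{key} and the definition of $\sigma_n$, and the cases of equality are read off from $t=1$. The device behind \eqref{key}, replacing a monotone weight by its value at the point where the other factor changes sign, is classical: with the sign change placed at the mean, it is one of the standard proofs of Chebyshev's inequality. Our contribution is to place the sign change at the rate to be proved. A single sum then gives the bound and both directions of the equality statement.

\section{Examples}
\subsection{Signs.} Consider
$$A=\frac15\begin{pmatrix}4&3\\4&-3\end{pmatrix},\qquad A^TA=\frac1{25}\begin{pmatrix}32&0\\0&18\end{pmatrix}.$$
The smallest singular value is simple, with singular vector $v=(0,1)$, and $1/\kappa^2=9/25$. We have $Av=(3/5,-3/5)$ and hence $J_p(v)=9/25$ for every $p$. Equality therefore holds although $Av$ is constant only in absolute value.

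\subsection{A repeated singular value.} Let $A$ be the $2\times2$ identity matrix. Then $1/\kappa^2=1/2$ and every nonzero vector is a singular vector for $\sigma_2$. We have $J_p(1,1)=1/2$ but $J_p(1,0)=1$, so the choice of $v$ matters.

\section{Proofs}
\subsection{Proof of the Convergence Estimate}
\begin{proof}
Condition on $x_k$, and write $e=x_k-x$ and $r=Ae=Ax_k-b$. Choosing row $i$ turns $e$ into $e-r_ia_i$. Since $\langle a_i,e\rangle=r_i$ and $\|a_i\|_2=1$, this vector has squared length $\|e\|_2^2-r_i^2$. Hence, for any $e\neq0$,
$$\mathbb{E}\left[\|x_{k+1}-x\|_2^2 \,\middle|\, x_k\right]
=\|e\|_2^2-\sum_{i=1}^m\frac{|r_i|^p}{\|r\|_{\ell^p}^p}\,r_i^2
=\big(1-J_p(e)\big)\|e\|_2^2.$$
In particular, $1-\inf J_p\geq0$. The left-hand side is at most $(1-\inf J_p)\|e\|_2^2$, also when $e=0$. Now take expectations and use induction on $k$.
\end{proof}

\subsection{Proof of the Comparison and the Cases of Equality}
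\begin{proof}
By scaling and compactness, $J_p$ attains its infimum on the sphere $\|z\|_2=\kappa$. For any $z$ on this sphere, $r=Az$ satisfies $\|r\|_2^2\geq\sigma_n^2\kappa^2=m$. Adding up \eqref{key} for $t=|r_1|,\dots,|r_m|$ gives
$$\big(\kappa^2J_p(z)-1\big)\|r\|_{\ell^p}^p=\sum_{i=1}^m|r_i|^p\,(r_i^2-1)\geq\sum_{i=1}^m(r_i^2-1)\geq0,$$
and so $J_p(z)\geq1/\kappa^2$.

If some $|r_i|\neq1$, the first inequality is strict; otherwise both sums vanish. Thus $\inf J_p=1/\kappa^2$ exactly when $Az\in\{-1,1\}^m$ for some $z$ of length $\kappa$. Such a $z$ has $\|Az\|_2=\sqrt m=\sigma_n\|z\|_2$, so it is a singular vector for $\sigma_n$. Conversely, a vector $v$ as in the Theorem, scaled to length $\kappa$, has $\|Av\|_2^2=m$ and therefore $Av\in\{-1,1\}^m$.
\end{proof}

\subsection{Proof of the Corollary}
\begin{proof}
Scale $z$ so that $\|z\|_2^2=1/J_p(z)$ and put $r=Az$. Then \eqref{key} with exponent $q-p$, multiplied by $t^p$, yields
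$$\sum_{i=1}^m|r_i|^q\,(r_i^2-1)\geq\sum_{i=1}^m|r_i|^p\,(r_i^2-1)=0.$$
This says that $J_q(z)\geq1/\|z\|_2^2=J_p(z)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{coleman} E. Coleman, Residual-Weighted Randomized Jacobi: Sharpened Bounds via Residual Concentration and Asynchronous Extension, arXiv:2606.01232.

\bibitem{gower} R. M. Gower, D. Molitor, J. Moorman and D. Needell, Adaptive Sketch-and-Project Methods for Solving Linear Systems, arXiv:1909.03604.

\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya, Inequalities, 2nd edition, Cambridge University Press, 1952.

\bibitem{jiang} Y. Jiang, G. Wu and L. Jiang, A Kaczmarz Method with Simple Random Sampling for Solving Large Linear Systems, arXiv:2011.14693.

\bibitem{kac} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), p. 355--357.

\bibitem{stein} S. Steinerberger, A Weighted Randomized Kaczmarz Method for Solving Linear Systems, Math. Comp. 90 (2021), p. 2815--2826; arXiv:2007.02910.

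\bibitem{strohmer} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), p. 262--278.

\bibitem{zhang} L. Zhang, Z. Yuan, H. Wang and H. Zhang, A Weighted Randomized Sparse Kaczmarz Method for Solving Linear Systems, arXiv:2306.06813.

\end{thebibliography}

\end{document}
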